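# Erasing an LLM Watermark with Color-Aware Substitutions Takes Θ(T log² T) Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Color-aware attacks query a watermarked language model to learn which tokens are green, and then choose substitutions accordingly. The SCTS attack of Wu and Chandrasekaran (2024) defeats the standard detector on a text of any length $T$ with $O(T)$ queries. We ask how many queries it takes to *erase* the watermark, meaning that no detector can find it. We introduce the *halo detector*, which also scores token sequences that lie a few substitutions away from the text. Suppose the model has high entropy and the substitution candidates form a known graph of bounded degree. We prove that this detector catches every black-box attack making $o(T\log^2T)$ queries, even if the attack replaces every token. The bound is tight: on a family of bounded-degree graphs, $O(T\log^2T)$ pairwise color tests make the text nearly independent of the key.

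## 1 Introduction

The watermark of Kirchenbauer et al. (2023) steers a large language model (LLM) toward pseudorandomly chosen "green" tokens, and its detector counts them. Wu and Chandrasekaran (2024) showed that color-agnostic edits only dilute this signal, provided a fixed fraction of the original fragments survives. They then proposed Self Color Testing-based Substitution (SCTS), which asks the model to compare the colors of two words and trades green words for red ones. With a constant number of comparisons per token, SCTS evades the green count on arbitrarily long text.

We study *whether a color-aware attack erases the watermark or only moves it*. A green word that has been replaced is still green, and it is still a candidate for the word that replaced it. The surplus of green has left the text but sits one substitution away, where the key holder can count it. A more careful attacker can push the surplus further out, but must pay for this in queries.

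Our detector gives each token sequence a weight that falls linearly from $R$ to $0$ with its distance from the text. Three quantities then compete:

- The watermark contributes order $RT$ to the score.
- One pass of substitutions changes each weight by at most $1$. An attacker with $Q$ queries can exploit these changes to gain only order $T+\sqrt{QT}$.
- The noise is negligible as long as balls of radius $R$ are small. On a bounded-degree graph this allows $R$ of order $\log T$.

The attacker therefore needs $Q$ of order $TR^2=T\log^2T$.

Our contributions are as follows.

1. We prove a finite-length detection guarantee for every language model, every context size and every adaptive attack with a given query budget. It does not require any token to survive (§3.1).
2. For high-entropy models, we deduce that erasure takes $\Omega(T\log^2T)$ queries on every bounded-degree substitution graph. When synonyms form small closed classes, even the whole key does not suffice. We also give an explicit detection length for SCTS (§3.2).
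3. We match the lower bound with an attack that uses only the pairwise color tests of SCTS (§4).

## 2 Background and Related Work

### 2.1 Background: Green-List Watermarks

Let $V$ be the vocabulary and $c\ge0$ the context size. A *gram* is an element of $V^{c+1}$. The key assigns each gram $u$ a color $g(u)\in\{0,1\}$, where $1$ means green. A generated text is $x=(x_{1-c},\dots,x_T)$, whose first $c$ tokens come from the prompt.

Let $\mu_t$ be the unwatermarked next-token distribution given the prefix. With bias $\delta>0$, the watermarked model draws $x_t=v$ with probability proportional to

$$\mu_t(v)\,e^{\delta g(x_{t-c},\dots,x_{t-1},v)}.$$

The standard detector compares the fraction of green grams in the text with the green-list fraction $\gamma\in(0,1)$. The case $c=0$ is the Unigram scheme of Zhao et al. (2024).

### 2.2 Attacks and Guarantees

**Attacks.** Like SCTS, watermark stealing (Jovanović et al., 2024) and De-mark (Chen et al., 2025) learn colors from the model's responses. Liu (2026) uses no queries and chooses edits that destroy many scored grams. Zhang et al. (2024) remove general watermarks by running a random walk of edits until it mixes. Our lower bound concerns one or a few passes of editing, well before mixing.

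**Guarantees.** Zhao et al. (2024) tolerate arbitrary edits up to a bounded edit distance. Kuditipudi et al. (2024), Christ and Gunn (2024) and Golowich and Moitra (2024) design other watermarks that tolerate a constant edit rate. For the green count, Corradetti (2026) shows in an idealized model that the expected signal after key-independent edits is proportional to the number of intact grams. It thus vanishes if every $(c+1)$-th token is changed.

**Defenses.** Chen et al. (2024) build synonym classes into the generator, and Mohamed and Gubri (2025) back-translate before detection. Milis et al. (2026) test for tampering when a detector is public. For images, Goonatilake and Ateniese (2026) distinguish evading one detector from leaving no forensic trace.

**Limitations of current guarantees.** The guarantees above rely on part of the text being left unedited. Ours instead restricts what a token may be replaced *with*, and it leaves the generator unchanged. We know of no earlier result that determines the number of queries needed to erase a green-list watermark.

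**Borrowed tools.** Weighting by distance is the usual test function from optimal transport. The square-root bound on the attacker's gain is related to the decision-tree inequality of O'Donnell and Servedio (2007). Hiding one biased coin by a short move reverses the extra head problem (Holroyd and Liggett, 2001), which suggested our question. Our attack combines load-balancing flows (Diekmann et al., 1999) with the Bernoulli factory of Huber (2016).

### 2.3 Threat Model

The attacker sees $x$, knows everything except the key, and has unlimited computation. It makes at most $Q$ adaptive *queries*, each of one of two kinds:

1. It names a gram and learns its exact color.
2. It names a context, a vector of logits and a temperature (possibly $0$), and receives one token from the watermarked decoder.

The second kind covers any prompting strategy, at one query per returned token. A noiseless pairwise test from SCTS reports green–red (`GR`), red–green (`RG`) or same color (`S`), and costs two queries of the first kind. The attacker finally outputs a text $y$.

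An attack **$\varepsilon$-erases** the watermark if $(g,y)$ is within total variation distance $\varepsilon$ of $(g,y')$, for some text $y'$ independent of $g$. In that case, a detector with false positive rate at most $\alpha$ on every fixed text flags $y$ with probability at most $\alpha+\varepsilon$.

## 3 The Building Blocks

**Assumption 1.** The hash is ideal: the colors $g(u)$ are i.i.d. Bernoulli$(\gamma)$.

**Assumption 2.** The detector knows a symmetric, reflexive relation $\sim$ on texts, called a *pass*, and the attack outputs some $y\sim x$. Every possible generated text $x$ has at most $M$ such neighbors.

Our main example comes from a *substitution graph* $G$ on $V$ of maximum degree $k\ge1$. Here $y\sim x$ means that each $y_t$ is equal or adjacent to $x_t$, so $M\le(k+1)^{T+c}$. There is no edit budget. A general relation may also allow insertions, deletions and context-dependent rewrites.

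**Definition 1 (Distance and volume).** Let $d(x,u)\in\{0,1,\dots,\infty\}$ be the least number of passes that turn $x$ into a text containing the gram $u$. Fix an integer $R\ge1$. Let $W$ bound the number of grams with $d(x,u)\le R$, over all possible generated $x$.

**Definition 2 (Halo detector).** Put

$$w_y(u)=\max\{R-d(y,u),0\},\qquad S(y)=\sum_u w_y(u)\,(g(u)-\gamma).$$

For a level $\alpha\in(0,1)$, write $\ell=\ln(1/\alpha)$. The detector flags $y$ if $S(y)>\|w_y\|_2\sqrt{\ell/2}$.

The detector needs neither the model nor the prompt. For $R=1$, its score is the centered green count over distinct grams.

To measure the strength of the watermark, we realize each decoding step by rejection sampling. Propose $v\sim\mu_t$ and read the color of the resulting gram. Accept it if it is green, accept it with probability $e^{-\delta}$ if it is red, and otherwise propose again. This produces exactly the distribution of §2.1.

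**Definition 3 (Spread).** Let $A_0$ be the set of grams read while generating $x$. The *spread* is

$$D=\sum_{u\in A_0}\min\{R,\,d(x,u)\}.$$

The spread is large when the watermark has turned down many continuations that are not near-synonyms of anything in the text.

### 3.1 Theorem: Halo Strength

**Theorem 1.** *Let $N(q)=\lceil(2q+8\ell)/\gamma\rceil$ and*

$$\Gamma=2T+\sqrt{\frac{N(Q)(\ln M+\ell)}2}+\Big((2R+1)\sqrt W+(R+1)\sqrt{N(T)}\Big)\sqrt{\frac\ell2}.$$

*The halo detector flags any fixed text with probability at most $\alpha$. For every language model and every attack with at most $Q$ queries,*

$$\Pr(\gamma D>\Gamma\text{ and }y\text{ is not flagged})\le6\alpha .$$

Appendix A contains the proof. The three terms of $\Gamma$ are the cost of one pass, the gain from queries and the noise.

The proof also addresses a question of Wu and Chandrasekaran, who ask whether a better prompt could extract more color information. Whatever the prompt, a returned token can be simulated by reading colors only until the first green one. So each token is worth at most $1/\gamma$ new colors on average.

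### 3.2 Why Linearly Many Queries Fail for Long Text

**Theorem 2.** *Fix $\gamma,\delta,c$ and $\eta>1/(c+1)$. There is a constant $a>0$, with $1/a$ an integer, for which the following holds. Suppose that:*

- *every next-token probability $\mu_t(v)$ is at most $T^{-\eta}$;*
- *$R\ge1/a$, and every ball of radius $R$ in $G$ has at most $T^a$ tokens;*
- *$Q\le aTR^2/\ln(k+1)$.*

*Then the halo detector with $\alpha=\exp(-T^{1/4})$ flags $y$ with probability $1-o(1)$ as $T\to\infty$, uniformly over models, graphs and attacks.*

The proof is in Appendix B. The first hypothesis says that a gram has slightly more than $\ln T$ nats of min-entropy, which is the scale at which grams stop repeating.

That hypothesis is used only to show $D=\Omega(RT)$, and a large spread is also possible at low entropy. Suppose each step is a fair choice between two tokens, and all $2T$ tokens are at mutual distance at least $R$. Each step independently rejects one token and emits the other with probability at least $\gamma(1-\gamma)(1-e^{-\delta})/2$. Hence $D=\Omega(RT)$ with high probability, at one bit per token.

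**Corollary 3.** *Under the first hypothesis of Theorem 2, the following hold for every fixed $\varepsilon<1$ and all large $T$.*

1. *If $k+1\le T^{a^2}$, then $\varepsilon$-erasure needs more than $\frac{a^3}{4}\,T\ln^2T/\ln^3(k+1)$ queries.*
2. *If balls of radius $r$ have at most $Cr^b$ tokens for all $r\ge1$, with $C,b>0$ fixed, then it needs $T^{1+\Omega(1)}$ queries.*
3. *If every component of $G$ has at most $T^a$ tokens, then it is impossible even for an attacker who holds the key.*

*Proof.* For (1), take $R=\lfloor a\ln T/\ln(k+1)\rfloor$. Balls have at most $(k+1)^R\le T^a$ tokens, and $R\ge a\ln T/(2\ln(k+1))$. For (2), take $R=\lfloor T^{a/(2b)}\rfloor$. For (3), every large $R$ is admissible, so take one for which $Q=|V|^{c+1}$ is allowed. ∎

For $r$ passes, apply (1) to the $r$-th power of $G$. With $k$ fixed, this gives $\Omega(T\log^2T/r^3)$ queries for all $r$ up to a constant multiple of $\log T$.

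**The case of SCTS.** A smaller window suffices against a single left-to-right sweep. For this statement only, we replace Assumption 1 by the model in which SCTS was analyzed: the grams of $x$ are green with probability $p>\gamma$, all other grams are green with probability $\gamma$, and colors are independent.

**Proposition 4.** *Let $c=1$, and fix a text $x$ whose tokens have pairwise disjoint closed neighborhoods in $G$. An attack sets $y_0=x_0$ and sweeps from left to right. At position $t$ it tests only grams $(y_{t-1},v)$ with $v$ equal or adjacent to $x_t$, and then chooses $y_t$ among those $v$. If it makes at most $\rho T$ substitutions, then*

$$z'=\frac{\sum_{t=1}^T\ \sum_{v:\ \mathrm{dist}(v,y_t)\le2}\big(g(y_{t-1},v)-\gamma\big)}{\sqrt{(k^2+1)\gamma(1-\gamma)T}}$$

*satisfies*

$$\mathbb E z'\ge(1-\rho)(p-\gamma)\sqrt{\frac{T}{(k^2+1)\gamma(1-\gamma)}}.$$

*On a key-independent text with distinct tokens, $z'$ has mean $0$ and variance at most $1$.*

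Appendix C contains the proof. SCTS is such a sweep when its candidates come from $G$. For $p=0.5$, $\gamma=0.25$, $k=5$ and $\rho=0.35$, the expected score exceeds the customary threshold of $4$ at $T=3000$.

> **Conclusion.** Under the hypotheses above, knowing $O(1)$ colors per token is enough to evade the green count, but sufficiently long text is still detected.

## 4 Our Approach to Erasure: Color Tests along Random Walks

We now show that the order $T\log^2T$ in Corollary 3 cannot be raised.

Write $\Lambda=e^\delta$ and $\theta=\min\{1/2,\Lambda^{-1/2}\}$. Let $H$ and $J$ be regular graphs of the same constant degree, with $m=\lceil T^\eta\rceil$ and $B=\lceil C_0\ln T\rceil$ vertices respectively. We require all nontrivial eigenvalues of their random-walk matrices to have absolute value at most $\theta$. Such graphs exist for a large enough even degree and all large sizes (Friedman, 2008). The constant $C_0$ is chosen in Appendix D.

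A token is a pair $(b,i)$ consisting of a *block* $b\in H$ and an *index* $i\in J$. Two distinct tokens are adjacent in $G$ if each coordinate is equal or adjacent. Thus $G$ has constant degree. The language model is uniform on $V$.

Fix a context and omit it from the notation. Let $P$ be the random-walk matrix of $H$, put $L=\lceil\log_2(\Lambda T^2)\rceil$, and define

$$f(b)=\frac1B\sum_i\Lambda^{g(b,i)},\qquad \phi=\sum_{j=0}^{L-1}P^jf .$$

The watermarked model selects block $b$ with probability proportional to $f(b)$.

**Step 1. Balancing within a block.** The attacker learns the $B$ colors in the block of $x_t$. It then moves the index along at most one edge of $J$ so that the index becomes exactly uniform.

**Step 2. Balancing across blocks.** The attacker picks a uniform neighbor $b'$ of $b$ and moves there with probability

$$\pi(b,b')=\frac{1+\phi(b)-\phi(b')}{2f(b)} .$$

This single move has the same effect on the distribution as $L$ steps of the random walk.

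Computing $\phi$ directly would take polynomially many queries, but the attacker only needs a coin with the right bias. Draw $j$ uniformly from $\{0,\dots,L-1\}$ and run $j$-step walks from $b$ and from $b'$. Pick a uniform token in each final block and compare the two tokens. Report heads on `GR`, tails on `RG`, and a fair coin on `S`. This *walk coin* costs one pairwise test and shows heads with probability $(1+\beta)/2$, where

$$\beta=\frac{\phi(b)-\phi(b')}{A},\qquad A=(\Lambda-1)L .$$

Lemma 8 multiplies this bias by exactly $A$, using $O(A^2)$ flips on average.

> **Algorithm 1: Erasure by one pass**
>
> For $t=1,\dots,T$, write $x_t=(b,i)$ and run all tests in the original context $(x_{t-c},\dots,x_{t-1})$.
>
> 1. Compare one token of block $b$ with each of the others. If they all have the same color, abort. Otherwise every color in the block is now known.
> 2. Draw $i'$ given $i$ from the coupling of Lemma 7.
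> 3. Draw a uniform neighbor $b'$ of $b$. Amplify the walk coin to a coin of probability $(1+A\beta)/2$, and flip an independent coin of probability $1/f(b)$.
> 4. If both coins show heads, set $y_t=(b',i')$. Otherwise set $y_t=(b,i')$.
>
> Also abort if the query budget runs out. On aborting, output $x$.

### 4.1 Analysis

**Theorem 5.** *Fix $\gamma,\delta,c$, $\eta>0$ and $\varepsilon\in(0,1)$. There is a constant $C$ such that, for all large $T$, Algorithm 1 $\varepsilon$-erases the watermark with a budget of $CT\ln^2T$ pairwise color tests.*

The proof is in Appendix D. For $\eta>1/(c+1)$, this model and graph also satisfy the hypotheses of Corollary 3(1).

> **Conclusion.** On these graphs, $\varepsilon$-erasure takes $\Theta(T\log^2T)$ queries for every fixed $\varepsilon\in(0,1)$. Pairwise color tests are optimal up to a constant factor, even when compared with arbitrary prompts.

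## 5 Discussion and Open Questions

### 5.1 Limitations

The results are theoretical, and we ran no experiments. Theorem 1 holds at every length, but Theorem 2 needs a vocabulary that grows polynomially with $T$, and its constants are too weak for ordinary documents.

The detector must know a relation that contains the attacker's edits. Candidates from a masked language model depend on context, and we have not measured $M$, $W$ or $D$ for them.

Assumption 1 idealizes green lists of fixed size. It also excludes min-hashing, which shares lists between contexts. Our queries do not return log-probabilities.

### 5.2 Open Questions

**Is the bound attained on every good expander?** The lower bound holds on all bounded-degree graphs, whereas our attack uses a product structure. The blocks prevent rare all-green regions from overloading an edge.

**What is the exact price of extra passes?** We do not know whether the factor $r^{-3}$ is tight.

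### 5.3 Harms

Algorithm 1 is a removal attack, though only for a synthetic model. The halo detector is a separate statistical test. Anyone who runs it alongside other detectors, or at several radii, must add up the false positive rates.

## 6 Conclusions

Color-aware substitution can evade the green count while leaving the watermark in the neighborhood of the text. For high-entropy models and a known substitution graph of bounded degree, removing it from that neighborhood takes $\Omega(T\log^2T)$ queries. On suitable graphs, that many queries suffice.

# Appendix

## A Proof of Theorem 1

Write $\xi(u)=g(u)-\gamma$. We use the maximal Azuma–Hoeffding inequality: if a martingale starts at $0$ and its increments lie in predictable intervals of deterministic lengths $a_1,\dots,a_n$, then it ever falls below $-\lambda$ with probability at most $\exp(-2\lambda^2/\sum_ja_j^2)$. Applied to $-S(y)$ for a fixed $y$, this gives the false positive bound.

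### A.1 Reducing queries to color reads

Every query can be answered by reading colors, at most one of which is green.

- For a color query this is immediate.
- At positive temperature, use the rejection sampler of §3 with the appropriate distribution and bias. It stops at the first green proposal, if not earlier.
- At temperature $0$, read tokens in decreasing order of logit, using the decoder's tie-breaking order, until a green one appears or none remain. The output is either the top token or this green token.

Let $A_1$ be the set of grams outside $A_0$ that are read during the attack. Then $A_1$ contains at most $Q$ green grams. Every green gram of $A_0$ was accepted and occurs in $x$, so $A_0$ contains at most $T$ green grams.

Each read is chosen using only earlier answers and independent randomness. Hence the colors of newly read grams form an i.i.d. Bernoulli$(\gamma)$ sequence. Given the history, the unread colors also remain i.i.d.

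A binomial variable with $N(q)$ trials and success probability $\gamma$ has mean at least $2q+8\ell$. By the Chernoff bound, it is at most $q$ with probability at most $e^{-\ell}=\alpha$. Therefore

$$\Pr(|A_0|>N(T))\le\alpha,\qquad\Pr(|A_1|>N(Q))\le\alpha. \tag{1}$$

### A.2 Splitting the score

For $y'\sim x$, put $\Delta_{y'}=w_{y'}-w_x$. Since $\sim$ is symmetric, $|\Delta_{y'}|\le1$. Both $w_x$ and $w_{y'}$ are supported on $\{u:d(x,u)\le R\}$, which has at most $W$ elements. Write $S(y)=S_1+S_2+S_3+S_4$, where

$$S_1=\sum_{u\in A_0}w_y\xi,\quad S_2=\sum_{u\notin A_0}w_x\xi,\quad S_3=\sum_{u\in A_1}\Delta_y\xi,\quad S_4=\sum_{u\notin A_0\cup A_1}\Delta_y\xi .$$

**The signal $S_1$.** Suppose $A_0$ has $n_1$ green and $n_0$ red grams, and put $X=\sum_{u\in A_0}\xi(u)=(1-\gamma)n_1-\gamma n_0$.

A green $u\in A_0$ has $d(x,u)=0$. It therefore contributes nothing to $D$ and has $w_y(u)\ge R-1$. A red $u\in A_0$ has $w_y(u)\le R+1-\min\{R,d(x,u)\}$. Hence, deterministically,

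$$\begin{aligned}S_1&\ge(R-1)(1-\gamma)n_1-(R+1)\gamma n_0+\gamma D\\&=(R+1)X-2(1-\gamma)n_1+\gamma D\\&\ge(R+1)X-2T+\gamma D .\end{aligned}$$

By (1) and the maximal inequality, $X\ge-\sqrt{N(T)\ell/2}$ except with probability $2\alpha$.

**The noise $S_2$.** Condition on the history of the generation. Then $w_x$ is fixed, $\|w_x\|_2\le R\sqrt W$, and the colors outside $A_0$ are i.i.d. So $S_2\ge-R\sqrt{W\ell/2}$ except with probability $\alpha$.

**The attacker's gain $S_3$.** Condition again on the history of the generation, and fix $y'\sim x$. Add up $\Delta_{y'}(u)\xi(u)$ over the grams of $A_1$ in the order in which they are read. The partial sums form a martingale whose increments lie in intervals of length at most $1$. During its first $N(Q)$ steps, it stays at or above

$$-\sqrt{N(Q)(\ln M+\ell)/2}$$

except with probability $\alpha/M$. A union bound covers all $y'\sim x$, and hence the attacker's adaptive choice $y$. Together with (1), this bounds $S_3$ below by the displayed quantity except with probability $2\alpha$.

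**The noise $S_4$.** Condition on the whole history, including $y$. The remaining colors are i.i.d. and $\|\Delta_y\|_2\le\sqrt W$. So $S_4\ge-\sqrt{W\ell/2}$ except with probability $\alpha$.

The detection threshold is at most $R\sqrt{W\ell/2}$. Adding the four bounds shows that, except with probability $6\alpha$,

$$S(y)-\|w_y\|_2\sqrt{\ell/2}\ \ge\ \gamma D-\Gamma .\qquad∎$$

## B Proof of Theorem 2

Put $\kappa=(1-\gamma)(1-e^{-\delta})$ and $\zeta=\min\{1/2,\ (\eta(c+1)-1)/2\}$. Choose $a$ to be the reciprocal of an integer, small enough that

$$a\le\frac{\zeta}{c+1},\qquad 2a+\sqrt{2a/\gamma}<\frac{\gamma\kappa}2 .$$

**Lemma 6.** *With probability $1-o(1)$, the spread satisfies $D\ge\kappa RT/2$.*

*Proof.* Let $\nu=e^\delta T^{a-\eta}$. Then $T\nu^{c+1}=O(T^{-\zeta})$, and in particular $\nu\to0$. Given the key and the past, the next proposal or the next emitted token lies in any prescribed set of at most $T^a$ tokens with probability at most $\nu$.

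For $t>c$, let $v_t$ be the first proposal at step $t$, and let $u_t^*=(x_{t-c},\dots,x_{t-1},v_t)$. Call $t$ *fresh* if $u_t^*$ has not been read before step $t$.

*Almost all steps are fresh.* Each step reads at most $1/\gamma$ new grams in expectation.

- The $c+1$ tokens of $u_t^*$ are all drawn after step $t-c-1$. So $u_t^*$ was read by the end of that step with probability at most $(T/\gamma)\nu^{c+1}$.
- It was first read in one of the following $c$ steps with probability at most $(c/\gamma)\nu$, because $v_t$ must equal the last token of such a gram.

Both probabilities are $o(1)$, so with probability $1-o(1)$ all but $o(T)$ steps are fresh.

*Many fresh proposals are rejected.* Given the history up to and including the proposal, a fresh proposal is rejected with probability exactly $\kappa$. By Azuma–Hoeffding, with probability $1-o(1)$ there are $(\kappa-o(1))T$ fresh steps whose first proposal is rejected.

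*Rejected proposals are far from the text.* Suppose $d(x,u_t^*)<R$. Then for some $s\in\{1,\dots,T\}$, each token of $(x_{s-c},\dots,x_s)$ is within distance $R$ in $G$ of the corresponding token of $u_t^*$. There are three cases.

- If $|s-t|>c$, all tokens of the later gram are drawn after the earlier gram is determined. The probability is at most $\nu^{c+1}$.
- If $0<|s-t|\le c$, compare only $x_s$ with $v_t$. One is drawn after the other, so the probability is at most $\nu$.
- If $s=t$ and the first proposal is rejected, the sampler restarts. So $x_t$ is within distance $R$ of $v_t$ with probability at most $\nu$.

Thus the probability that the first proposal is rejected and $d(x,u_t^*)<R$ is at most $T\nu^{c+1}+(2c+1)\nu=o(1)$. By Markov's inequality, with probability $1-o(1)$ this happens at only $o(T)$ steps.

The remaining fresh, rejected proposals give $(\kappa-o(1))T$ distinct grams of $A_0$. Each of them contributes $R$ to $D$. ∎

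It remains to bound $\Gamma$, with $\ell=T^{1/4}$. The hypothesis on balls gives $k+1\le T^a$ and allows us to take $W=T^{1+a(c+1)}\le T^{3/2}$. So the last term of $\Gamma$ is $O(RT^{7/8})$.

For large $T$ we have $\ln M+\ell\le2T\ln(k+1)$ and $N(Q)\le(2Q+9\ell)/\gamma$. So the middle term is at most $\sqrt{2a/\gamma}\,RT+o(T)$. Finally, $2T\le2aRT$ because $R\ge1/a$. Altogether, for large $T$,

$$\Gamma\le\big(2a+\sqrt{2a/\gamma}+o(1)\big)RT<\gamma\kappa RT/2 .$$

Lemma 6 and Theorem 1 complete the proof. ∎

## C Proof of Proposition 4

Condition on the history before position $t$. Since the closed neighborhoods are disjoint, no gram with context $y_{t-1}$ has been tested yet. Also, $y_{t-1}$ cannot equal any token of $x$ other than $x_{t-1}$.

Let $U_t$ be the closed neighborhood of $x_t$. Whichever $y_t\in U_t$ is chosen, the ball of radius $2$ around $y_t$ contains $U_t$. Split the $t$-th inner sum of $z'$ into two parts.

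- The part over $U_t$ does not depend on the choice of $y_t$. Its conditional mean is $(p-\gamma)\mathbf 1\{y_{t-1}=x_{t-1}\}$.
- The other part involves only untested grams that do not occur in $x$. Its mean is $0$, even given $y_t$.

At least $(1-\rho)T$ contexts are unedited, which gives the bound on $\mathbb Ez'$. For a key-independent text with distinct tokens, the numerator is a sum of at most $(k^2+1)T$ independent centered colors, each of variance $\gamma(1-\gamma)$. ∎

## D Proof of Theorem 5

### D.1 Two lemmas

**Lemma 7.** *Let $\lambda$ be a distribution on the vertices of $J$ that is proportional to weights in $[1,\Lambda]$. There is a coupling of $i\sim\lambda$ with a uniform vertex $i'$ under which $i'$ is always equal or adjacent to $i$.*

*Proof.* By the fractional form of Hall's theorem, it suffices to show $\lambda(I)\le|\mathcal N(I)|/B$ for every nonempty set $I$, where $\mathcal N(I)$ is its set of neighbors.

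We use the argument of Tanner (1984). Put $\sigma=|I|/B$, and let $h$ be the result of applying the random-walk matrix of $J$ to $\mathbf 1_I$. Then $h$ is supported on $\mathcal N(I)$, has mean $\sigma$, and has mean square at most $\sigma^2+\theta^2\sigma(1-\sigma)$. By Cauchy–Schwarz and $\theta^2\le1/\Lambda$,

$$\frac{|\mathcal N(I)|}B\ge\frac{\sigma}{\sigma+\theta^2(1-\sigma)}\ge\frac{\Lambda\sigma}{\Lambda\sigma+1-\sigma}\ge\lambda(I).\qquad∎$$

We next use Theorem 1 of Huber (2016). Given $C'>1$ and $\varepsilon'\in(0,1)$, it provides an algorithm that turns i.i.d. flips of unknown probability $q\le(1-\varepsilon')/C'$ into one flip of probability exactly $C'q$. The expected number of flips used is at most $9.5\,C'/\varepsilon'$.

**Lemma 8.** *Let $A>1$ be known, and suppose $|A\beta|\le1/2$. From a coin of probability $(1+\beta)/2$, one can produce a flip of probability $(1+A\beta)/2$ using at most $722A(A+1)$ flips in expectation.*

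*Proof.* Apply Huber's algorithm with $C'=2A/(A+1)$ and $\varepsilon'=1/(2(A+1))$, and negate the output. This gives a coin of probability $(1-A\beta)/(A+1)$, at expected cost at most $38A$.

Apply the algorithm to this new coin with $C'=(A+1)/2$ and $\varepsilon'=1/4$, and negate again. The resulting probability is $(1+A\beta)/2$, and at most $19(A+1)$ flips of the new coin are used in expectation. By Wald's identity, the two expected costs multiply. ∎

### D.2 Most keys are good

Call a key *good* if, in every context, no block is monochromatic and $|\phi(b)-\phi(b')|\le1/2$ for all blocks $b,b'$.

Fix a context and blocks $b,b'$. Put $\psi=\sum_{j<L}P^j(\mathbf 1_b-\mathbf 1_{b'})$. Its entries sum to zero, and $\|\psi\|_2\le\sqrt2/(1-\theta)\le2\sqrt2$. Since $P$ is symmetric,

$$\phi(b)-\phi(b')=\langle\psi,f\rangle=\frac{\Lambda-1}B\sum_{b'',\,i}\psi(b'')\,\big(g(b'',i)-\gamma\big).$$

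The squared coefficients sum to at most $8(\Lambda-1)^2/B$. By Hoeffding's inequality and a union bound, the key fails to be good with probability at most

$$(mB)^c\Big(2m^2e^{-B/(16(\Lambda-1)^2)}+2m\max\{\gamma,1-\gamma\}^B\Big).$$

This is $o(1)$ when the constant $C_0$ in $B=\lceil C_0\ln T\rceil$ is large enough.

### D.3 The output is nearly uniform

Fix a good key, and ignore the query budget for now. For large $T$ we have $A>1$, and goodness gives $|A\beta|\le1/2$. So Lemma 8 applies, and Algorithm 1 moves from $b$ to the chosen neighbor $b'$ with probability exactly $\pi(b,b')$.

Condition on $x_{<t}$ and $y_{<t}$. The block of $x_t$ has distribution $f/(mZ)$, where $Z\ge1$ is the average of $f$. Note that

$$f(b)\pi(b,b')-f(b')\pi(b',b)=\phi(b)-\phi(b').$$

After the move, the probability of block $b$, multiplied by $mZ$, is therefore

$$f(b)-\sum_{b'}P(b,b')\big(\phi(b)-\phi(b')\big)=\big(f-(\mathrm{Id}-P)\phi\big)(b)=(P^Lf)(b).$$

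By the eigenvalue bound and Cauchy–Schwarz, this distribution is within total variation distance $\frac12\theta^L(\Lambda-1)\le1/(2T^2)$ of uniform.

By Lemma 7, the new index is uniform given the old block. The block move depends only on the old block and on fresh randomness, so the new index is independent of the new block. Hence $y_t$ is within $1/(2T^2)$ of uniform on $V$, whatever the past. Coupling one position at a time shows that $(y_1,\dots,y_T)$ is within $1/(2T)$ of uniform on $V^T$, for every good key. The $c$ prompt tokens are left unchanged and do not depend on the key.

### D.4 Number of queries

For a good key, the expected number of pairwise tests is at most

$$T\big(B+722A(A+1)\big)=O(T\log^2T).$$

By Markov's inequality, the budget $CT\ln^2T$ is exceeded with probability at most $\varepsilon/2$ when $C$ is large enough.

Let $y'$ consist of the prompt tokens followed by $T$ uniform tokens independent of $g$. The total variation distance between $(g,y)$ and $(g,y')$ is at most $o(1)+1/(2T)+\varepsilon/2$, which is below $\varepsilon$ for large $T$. ∎
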